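# Graph Aggregation Creates an Information–Computation Gap: One-hidden-layer Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for graph neural networks (GNNs) ask for more labels as the node degree $\delta$ grows, and this is usually attributed to a loss of information among dependent samples. We show that the cost of the degree can be entirely computational. We consider a one-hidden-layer ReLU GNN with $K$ orthonormal filters and $d$-dimensional Gaussian features, where $K\ge\delta\log^2\delta$ and $d$ is a large polynomial in $K$. We construct connected $\delta$-regular graphs on which $(1+o(1))Kd$ labels, one per parameter, determine the weights exactly. On the same graphs, polynomial estimators of degree $d^{\Omega(1)}$ need $\Omega(Kd\,\delta/\log^2\delta)$ labels before they predict noticeably better than a linear model. A spectral method recovers the span of the filters with this many labels, up to a constant factor, and with $O(Kd)$ labels when the graph has no edges. The gap persists under label noise of constant relative size.

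## 1. Introduction

A graph neural network predicts the label of a node from an average of the features in its neighborhood (Kipf & Welling, 2017). Overlapping neighborhoods make the training samples dependent, and generalization bounds pay for this with a factor that grows with the maximum degree $\delta$.

Zhang et al. (2020) study this effect when the labels come from a ground-truth GNN with $K$ filters and Gaussian features in $\mathbb R^d$. Building on Zhong et al. (2017), they combine a moment-based initialization with accelerated gradient descent. Their guarantee asks for $(1+\delta^2)\,\mathrm{poly}(K)\,d$ labels, up to logarithms.

Dependence can certainly destroy information, since two nodes with the same closed neighborhood repeat one sample. Suppose, however, that no label is redundant, so that about $Kd$ labels determine the $Kd$ weights. One might hope that the degree can then be removed from the guarantees for fast algorithms.

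**Contributions.** We give a graph on which this hope fails for low-degree polynomials, a standard model of efficient estimation (Schramm & Wein, 2022). The table lists the numbers of labels in the regime of the abstract.

| Task | No edges | Our $\delta$-regular graph |
|---|---|---|
| Exact recovery, unlimited time | at least $Kd$ | $(1+o(1))Kd$ |
| Beating a linear model, low degree | $\Omega(Kd)$ | $\Omega(Kd\,\delta/\log^2\delta)$ |
| Span of the filters, polynomial time | $O(Kd)$ | $O(Kd\,\delta/\log^2\delta)$ |

The lower bound applies directly to estimation and prediction. It allows the width to grow with $d$, and it allows arbitrary processing of noiseless labels.

Section 2 defines the model and Section 3 constructs the graph. Section 4 states the results and compares them with earlier work, and Section 5 concludes. The proofs are in the appendices.

*Notation:* $C$ and $c$ are positive absolute constants that may change between lines. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ denotes entrywise products and powers. $\mathrm{He}_\alpha$ is the monic Hermite polynomial with multi-index $\alpha$, whose Gaussian second moment is $\alpha!$.

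## 2. Problem Formulation

We use the model of Zhang et al. (2020). The graph has $N$ nodes and maximum degree $\delta$. Its normalized adjacency matrix $A$ has entries $((1+\deg n)(1+\deg n'))^{-1/2}$ when $n,n'$ are equal or adjacent, and zero otherwise. Its rows are $a_n^T$. The feature matrix $X\in\mathbb R^{N\times d}$ has independent standard Gaussian entries. The learner sees the graph, $X$, and the labels

$$y_n=\frac1K\sum_{j=1}^K\phi(a_n^TXw_j^*),\qquad n\in\Omega .$$

The activation $\phi$ is the ReLU unless stated otherwise. Throughout, $K\ge2$ and $W^*=[w_1^*,\dots,w_K^*]$ has orthonormal columns.

Put $\bar a_n=a_n/\|a_n\|$ and $\bar x_n=X^T\bar a_n\sim\mathcal N(0,I_d)$. By homogeneity, $y_n$ is a known multiple of $\psi_n(W^*)$, where

$$\psi_n(W)=K^{-1/2}\sum_j\phi(w_j^T\bar x_n).$$

The normalized label $\psi_n(W^*)$ has variance $\frac12-\frac1{2\pi}$.

Let $T_p(W)=\sum_jw_j^{\otimes p}$, so that $T_2(W^*)=W^*W^{*T}$ and $\|T_p(W^*)\|_F^2=K$ for $p\ge1$. For unit filters,

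$$\sum_j\phi(w_j^Tx)=\sum_{p\ge0}\hat\phi_p\langle T_p(W),\mathcal H_p(x)\rangle .\tag{1}$$

Here $\mathcal H_p$ is the normalized Hermite tensor. For symmetric tensors $S,S'$ and $\rho$-correlated standard Gaussian vectors $x,x'$, it satisfies

$$\mathbb E\,\langle S,\mathcal H_p(x)\rangle\langle S',\mathcal H_{p'}(x')\rangle=1\{p=p'\}\rho^p\langle S,S'\rangle .\tag{2}$$

For the ReLU, $\hat\phi_1=1/2$, the other odd coefficients vanish, and $\hat\phi_p^2\asymp p^{-5/2}$ for even $p\ge2$. Moreover $\sum_{p\ge2}\hat\phi_p^2=\frac14-\frac1{2\pi}$ and $\sum_pp\hat\phi_p^2=\frac12$.

**Definition 1.** An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in $X$. The coefficients may be arbitrary measurable functions of the graph and of all observed labels.

**Definition 2.** The set $\Omega$ *splits with ranks* $r_1,\dots,r_M$ if it has a partition into groups $\Omega_i$ such that the spaces $\mathrm{span}\{a_n:n\in\Omega_i\}$ are mutually orthogonal and have dimensions $r_i$.

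## 3. Proposed Graph Construction

Fix $s\ge2$, and put $m=2^s$ and $m'=\lceil m/s\rceil$. A *cell* consists of a clique on the node set $\{\pm1\}^s$ and $2s$ disjoint sets $S_{t,\pm}$, $t\in[s]$, of $m'$ auxiliary nodes each. The clique node $\sigma$ is joined to all of $S_{t,\sigma_t}$ for every $t$. Its degree is $\delta=m+sm'-1$.

Take $M+1$ cells. Add a connected $(\delta-m/2)$-regular circulant graph on the set of all auxiliary nodes. We call the result the *cell graph*. The set $\Omega$ consists of the cliques of the first $M$ cells, so $|\Omega|=Mm$. The last clique provides test nodes.

**Lemma 1.** *The cell graph is connected and $\delta$-regular, with $2m-1\le\delta<3m$. The set $\Omega$ splits with ranks $r_i=s+1$. There are independent standard Gaussian matrices $G_i\in\mathbb R^{(s+1)\times d}$ and a number $\omega\in[1/4,1/3]$ such that node $\sigma$ of clique $i$ has*

$$\bar x_{i,\sigma}=G_i^Tb_\sigma,\qquad b_\sigma=\big(\sqrt{1-\omega},\ \sqrt{\omega/s}\;\sigma\big).$$

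*In particular, $\Gamma_{\sigma\sigma'}:=\langle b_\sigma,b_{\sigma'}\rangle=1-2\omega\,\mathrm{dist}(\sigma,\sigma')/s$, where $\mathrm{dist}$ is the Hamming distance.*

The construction separates two counts. The ReLU turns the $2^s$ inputs of a cell into $2^s$ independent equations for the weights. Low-degree estimators, however, are limited by the second moments of the cell, and there are only $\binom{s+2}{2}$ of these. First moments reveal only the average filter, because the labels are symmetric in the filters.

## 4. Main Theoretical Results

We first describe the findings informally.

**1. Low-degree estimators learn essentially only a linear model.** Below $cKd\,\delta/\log^2\delta$ labels, they capture at most about one of the $K$ dimensions of the span of the filters. Their test error is essentially that of the best affine predictor, or worse (Theorem 1).

**2. Almost no label is redundant.** With $(1+o(1))Kd$ labels, every global minimizer of the empirical risk has zero generalization error (Theorem 2). Under constant noise, $Kd\log^5\delta$ labels suffice to estimate the span (Theorem 3).

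**3. The size of the gap is tight.** A spectral method matches the lower bound on the cell graph, including the logarithms. For span recovery, no graph produces a gap larger than $O(1+\delta)$ relative to $Kd$ (Theorem 4).

### 4.1 Formal theoretical guarantees

**Theorem 1 (Low-degree lower bound).** *There is an absolute constant $C_1$ with the following property. Let $W^*$ be uniform among $d\times K$ matrices with orthonormal columns. Suppose that $\Omega$ splits with ranks $r_i\le r$, that $D\ge2$, and that*

$$\sum_{i=1}^Mr_i(r_i+1)\le(K-1)d,\qquad d\ge(KrD)^{C_1}.\tag{3}$$

*(a) For every $2\le p\le D$ and every degree-$D$ estimator $F$,*

$$\mathbb E\|F-T_p(W^*)\|_F^2\ge K-1-d^{-1/4}.$$

*This holds for every activation, and also if the labels pass through any independent noise channel.*

*(b) Let $\phi$ be the ReLU, and let $a_v$ be orthogonal to $a_n$ for all $n\in\Omega$. Let $\mathcal R_{\rm lin}$ be the mean squared error of the best affine predictor of $y_v$ from $\bar x_v$, chosen with knowledge of $W^*$. Every degree-$D$ predictor $f$ satisfies*

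$$\mathbb E(f-y_v)^2\ge\Big(1-\frac1K-\frac3D\Big)\mathcal R_{\rm lin}.$$

*On the cell graph, the first condition in (3) holds whenever $|\Omega|\le cKd\,\delta/\log^2\delta$.*

**Theorem 2 (Exact recovery).** *On the cell graph, let $d\ge K^4$ and*

$$|\Omega|\ge\big(K+C_2\,\delta\sqrt{\log\delta}\,\log K\big)d,$$

*where $C_2$ is an absolute constant. For every $W^*$, with probability at least $1-Ce^{-c\sqrt d}$, the only matrices in $\mathbb R^{d\times K}$ that fit all observed labels are the column permutations of $W^*$.*

For $K\ge\delta\log^2\delta$ and $\delta\to\infty$, this requires $(1+o(1))Kd$ labels. The leading constant is optimal. Almost surely the labels are linear in $W$ near $W^*$, so fewer than $Kd$ of them leave a continuum of solutions.

**Theorem 3 (Noisy labels).** *On the cell graph, let $\delta$ be sufficiently large, $K\ge\delta^5$ and $|\Omega|\ge Kd\log^5\delta$. Suppose that the learner observes $\psi_n(W^*)+\xi_n$, where the $\xi_n$ are independent $\mathcal N(0,\varsigma^2)$ variables and $\varsigma\le1$. For every $W^*$, an exhaustive search returns an orthonormal $\widehat W$ such that, with probability at least $1-e^{-Kd}$,*

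$$\|\widehat W\widehat W^T-W^*W^{*T}\|_F^2\le K/\sqrt{\log\delta}.$$

**Theorem 4 (Spectral method).** *Let $\log^3d\le K\le d/(1+\delta)$. From noiseless labels one can compute in polynomial time a rank-$K$ projector $\widehat P$ such that, for every $W^*$,*

$$\mathbb E\|\widehat P-W^*W^{*T}\|_F^2\le CK\,n_0/|\Omega|.$$

*Here (a) $n_0=(1+\delta)Kd$ for any graph and any $\Omega$, and (b) $n_0=Kd\,\delta/\log^2\delta$ on the cell graph.*

All four theorems apply when $K=\delta^5$, $D=\delta$, $d$ is a large fixed power of $\delta$, and $\delta\to\infty$. Both the gap and the excluded degree are then powers of $d$. Taking instead $K=\lceil\delta\log^2\delta\rceil$ gives a noiseless problem that is solvable from $(1+o(1))Kd$ labels, but on which low-degree estimators need $\Omega(K^2d/\log^4K)$.

### 4.2 Comparison with existing works

For orthonormal filters, the regression guarantee of Zhang et al. (2020) asks for order $(1+\delta^2)K^8d$ labels, up to logarithms. Suppose one improves it to $h(\delta)Kd$. By Theorems 1 and 2, a low-degree method must have $h(\delta)\ge c\delta/\log^2\delta$ even on instances where $h=1+o(1)$ is statistically possible.

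Lv (2021) bounds the Rademacher complexity of graph convolutional networks from both sides. Chen et al. (2026) prove risk bounds that depend on the size of the receptive field. These results concern statistical error only. Kiani et al. (2024) prove correlational statistical query lower bounds for specially designed families of GNNs. Our teacher has orthonormal filters and equal output weights, and its span is easy to learn without edges. Correlation between samples is known to make some problems easier (Cornacchia et al., 2026). We know of no earlier result in which graph aggregation raises the computational threshold while the statistical threshold stays at the number of parameters.

For independent samples, Aubin et al. (2018) identified the symmetry among hidden units as an obstacle for message-passing algorithms. Troiani et al. (2024) characterize the thresholds of such algorithms at fixed width. The low-degree bounds of Damian et al. (2025) and Latourelle-Vigeant & Misiakiewicz (2026) are proved for detection. Our gap lies in the factor multiplying $d$, and the average filter makes the signal easy to detect, so we bound the estimation error directly. For $K=2$ and $r=1$, condition (3) reads $M\le d/2$. This is the weak recovery threshold of real phase retrieval (Mondelli & Montanari, 2019).

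The proof of Theorem 1 uses the dual certificate method of Sohn & Wein (2025), their emphasis on path-like terms, and a triangular recursion modeled on Schramm & Wein (2022). Those works exploit independent noise in the observations, which our labels lack. We supply it through a prior that leaves random feature coordinates unused. Dimension counting, as in Theorem 2, is a classical route to identifiability (Sontag, 2002). Theorem 4(a) is a routine second-moment estimator in the style of Zhong et al. (2017), included as a benchmark.

Theorem 1 is unconditional for polynomial estimators, but it is only evidence of hardness for general algorithms. Lattice reduction can beat low-degree bounds on noiseless problems (Zadik et al., 2022). In particular, it solves correspondence retrieval (Andoni et al., 2017), the problem with extra side information to which our proof reduces. That algorithm needs the individual preactivations to high precision. In our regime a cell provides fewer than $K$ labels, and by Theorem 3 the gap survives constant noise.

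## 5. Conclusion

Neighborhood averaging can leave a GNN identifiable from one label per parameter while raising the sample complexity of low-degree methods by nearly the node degree. For these methods, the relevant limit is the sum of the squared ranks of the labeled groups. It remains open whether the gap can be derived from a standard hardness assumption, and whether another graph removes the factor $\log^2\delta$.

## A. Proof of Theorem 1

The proof has three steps. We pass to a prior with independent blocks. We then reveal the preactivations of each group up to a permutation of the filters. Finally, Lemma 2 shows that the entries of $T_p$ remain hard to estimate.

**The prior.** Put

$$k=K-1,\qquad B=2KD,\qquad L=\lfloor(d-1)/B\rfloor,\qquad Q=KrD.$$

Set aside one feature coordinate, called $0$, and form $L$ blocks of $B$ further coordinates. Define a random matrix $V\in\mathbb R^{BL\times k}$, with rows $V_l$, as follows. Independently in each block, choose a uniform ordered list of $k$ distinct coordinates. Give the $j$-th of them the row $\pm e_j/\sqrt L$, with an independent uniform sign. All other rows are zero, so $V^TV=I_k$.

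Let $U\in\mathbb R^{K\times k}$ be an orthonormal basis of $\mathbf 1^\perp$. Padding $V$ with zero rows, set

$$W=e_0\mathbf 1^T/\sqrt K+VU^T .$$

Then $W^TW=I_K$. If $O$ is an independent Haar orthogonal matrix, $OW$ has the law of $W^*$. Condition on $O$, replace $X$ by $XO$, and rotate the estimator accordingly. This preserves its degree and its error, so it suffices to prove (a) for the teacher $W$.

**Side information.** Express the rows of $X$ in an orthonormal basis of $\mathbb R^N$ adapted to the groups. Let $G_i\in\mathbb R^{r_i\times BL}$ be the part belonging to group $i$ and to the blocks, and let $g_i\in\mathbb R^{r_i}$ be the part in coordinate $0$. The matrices $H_i=G_iV$ are independent standard Gaussian matrices, independent of $V$. Draw independent uniform $K\times K$ permutation matrices $\Pi_i$, and put

$$\widetilde H_i=H_iU^T\Pi_iU.$$

Let $\mathcal Y$ consist of all $\widetilde H_i$, all entries of $X$ outside $G=(G_i)_i$, and the randomness of the noise channel.

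The noiseless labels of group $i$ are determined by the unordered columns of $g_i\mathbf 1^T/\sqrt K+H_iU^T$. Replacing $H_i$ by $\widetilde H_i$ multiplies this matrix by $\Pi_i$. Hence the labels are $\mathcal Y$-measurable. Given $\mathcal Y$, the variables $V,\Pi_1,\dots,\Pi_M$ are still independent with their original laws, because each $U^T\Pi_iU$ is orthogonal.

**Lemma 2.** *Assume (3). Let $l_1,\dots,l_q$ be coordinates in distinct blocks, with $q\ge1$. Let $x$ be a function of $V_{l_1},\dots,V_{l_q}$ that is odd in each argument, with $|x|\le1$. Every polynomial $f$ of degree at most $D$ in $G$ with $\mathcal Y$-measurable coefficients satisfies*

$$\mathbb E(f-x)^2\ge\mathbb Ex^2-(Q^C/L)^{q/2},$$

*where $C$ does not depend on $C_1$.*

*Proof of Theorem 1.* (a) Call an entry of $T_p(W)$ *spread* if $q\ge1$ of its indices lie in distinct blocks and the other $p-q$ indices equal $0$.

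We first bound the remaining entries. The entry with all indices $0$ has square $K^{2-p}\le1$. Each filter has squared mass at most $1/L$ in each block. So the entries of $w_j^{\otimes p}$ with two indices in a common block have squared mass at most $p^2/L$. By the triangle inequality, the spread entries of $T_p(W)$ carry squared mass at least $K-1-K^2p^2/L$.

For given $q$ there are at most $\binom pq(BL)^q$ spread entries. Each equals $KL^{-q/2}$ times a function $x$ as in Lemma 2. Summing the lemma over these entries gives

$$\mathbb E\|F-T_p\|_F^2\ge K-1-\frac{K^2p^2}{L}-K^2\sum_{q=1}^p(pB)^q\Big(\frac{Q^C}{L}\Big)^{q/2}\ge K-1-\frac{Q^{C'}}{\sqrt d}.$$

The last term is at most $d^{-1/4}$ when $C_1$ is large.

(b) The vector $\bar x_v$ is independent of $W^*$, the labels and $(I-\bar a_v\bar a_v^T)X$. Expand $f=\sum_p\langle F_p,\mathcal H_p(\bar x_v)\rangle$ with symmetric coefficient tensors $F_p$. Each $F_p$ is a degree-$D$ estimator. By (1), (2) and part (a),

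$$\mathbb E(f-y_v)^2\ge\frac{\|a_v\|^2}{K^2}(K-1-d^{-1/4})\sum_{p=2}^D\hat\phi_p^2,\qquad \mathcal R_{\rm lin}=\frac{\|a_v\|^2}{K}\sum_{p\ge2}\hat\phi_p^2 .$$

The claim follows from $\sum_{p>D}\hat\phi_p^2\le1/(4D)$ and $\sum_{p\ge2}\hat\phi_p^2>0.09$.

Finally, on the cell graph, $\sum_ir_i(r_i+1)=|\Omega|(s+1)(s+2)/m$ by Lemma 1. ∎

### A.1 Proof of Lemma 2

We may assume $\mathbb Ef^2<\infty$. We construct a random variable $u$ with $\mathbb E[uf\mid\mathcal Y]=\mathbb E[xf\mid\mathcal Y]$ for all $f$ as in the lemma. Then

$$\mathbb E(f-x)^2=\mathbb Ex^2+\mathbb Ef^2-2\,\mathbb E[uf]\ge\mathbb Ex^2-\mathbb Eu^2,$$

and it remains to bound $\mathbb Eu^2$.

**Step 1: conditional moments.** A multi-index $\alpha$ is a multiset of triples $(i,t,l)$, each naming the entry $(G_i)_{tl}$. View $\alpha$ as a bipartite multigraph in which this triple is an edge between group $i$ and the block containing $l$. The blocks of $l_1,\dots,l_q$ are called *roots*.

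For any matrix $S$,

$$\mathbb E\big[e^{\langle S,G_i\rangle-\|S\|_F^2/2}\mid V,H_i\big]=e^{\langle SV,H_i\rangle-\|SV\|_F^2/2}.$$

Differentiate at $S=0$ and average over the $\Pi_i$. This gives

$$\mu_\alpha:=\mathbb E[\mathrm{He}_\alpha(G)\mid V,\mathcal Y]=\prod_i\Theta_{i;t_1,\dots,t_p}(V_{l'_1},\dots,V_{l'_p}),$$

where $(i,t_1,l'_1),\dots,(i,t_p,l'_p)$ are the edges at $i$. Each $\Theta$ is a $p$-linear form on $\mathbb R^k$. Its coefficients are conditional expectations, given $\widetilde H_i$, of degree-$p$ Hermite polynomials of $H_i$. We use three properties of these forms.

- For $p=1$ we have $\Theta=0$, since $\mathbb E[U^T\Pi_iU]=0$.
- A matrix that commutes with all permutations is a multiple of the identity on $\mathbf 1^\perp$. So for $p=2$ we have $\Theta(v,v')=\theta_{itt'}\langle v,v'\rangle$, where $\theta_{itt'}=(\widetilde H_i\widetilde H_i^T)_{tt'}/k-1\{t=t'\}$. By (3),

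$$\sum_{i,t,t'}\mathbb E\theta_{itt'}^2=\sum_i\frac{r_i(r_i+1)}{k}\le d.\tag{4}$$

- Let $|\Theta|$ be the largest absolute value of the $k^p$ coefficients. For $p\le D$, Jensen's inequality and Gaussian hypercontractivity give

$$\big\|\,|\Theta|\,\big\|_{L^{2D}}\le k^p(2D)^{p/2}\sqrt{p!}\le B^p.\tag{5}$$

**Step 2: the certificate.** Let $Z_\beta$ be the event that $V_l=0$ for every coordinate $l$ used by $\beta$. For $|\beta|\le D$ we have $\mathbb P(Z_\beta)\ge1-Dk/B\ge1/2$. Define

$$\Psi_\beta=\frac{\mathrm{He}_\beta(G)\,1_{Z_\beta}}{\beta!\,\mathbb P(Z_\beta)} .$$

Given $(V,\mathcal Y)$, the entries of $G$ in coordinates with $V_l=0$ are independent standard Gaussians, independent of the other entries. Hence the $\Psi_\beta$ are orthogonal given $\mathcal Y$, with conditional second moments at most $2$.

Write $\beta\preceq\alpha$ if $\beta$ consists of all edges of $\alpha$ in some set of coordinates. Write $\mathbb E_V$ for the expectation over $V$ with $\mathcal Y$ fixed. The same independence gives

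$$\mathbb E[\Psi_\beta\,\mathrm{He}_\alpha(G)\mid\mathcal Y]=1\{\beta\preceq\alpha\}\,\mathbb E_V[\mu_{\alpha-\beta}\mid Z_\beta].$$

Define $\mathcal Y$-measurable coefficients recursively by

$$\sum_{\beta\preceq\alpha}u_\beta\,\mathbb E_V[\mu_{\alpha-\beta}\mid Z_\beta]=\mathbb E_V[x\mu_\alpha].\tag{6}$$

The coefficient of $u_\alpha$ in (6) is $1$, and $u_\emptyset=\mathbb Ex=0$. The variable $u=\sum_{|\alpha|\le D}u_\alpha\Psi_\alpha$ has the required property, and

$$\mathbb Eu^2\le2\sum_\alpha\mathbb Eu_\alpha^2.$$

**Step 3: most coefficients vanish.** We claim that $u_\alpha=0$ unless all of the following hold:

1. No group has degree one.
2. The coordinates used an odd number of times are exactly $l_1,\dots,l_q$.
3. Every connected component contains a root.

We argue by induction on $|\alpha|$ in (6).

Suppose that a group has degree one. Then $\mu_\alpha=0$. In each term with $\beta\ne\alpha$, that group has degree one in $\beta$ or in $\alpha-\beta$, so the term vanishes.

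For condition 2, flipping the sign of one row of $V$ preserves its law and every event $Z_\beta$. If a coordinate outside $\{l_1,\dots,l_q\}$ is used an odd number of times, the right side of (6) vanishes. That coordinate lies wholly in $\beta$ or wholly in $\alpha-\beta$, so every term with $\beta\neq\alpha$ vanishes too. If some $l_a$ is used an even number of times, the right side again vanishes, and every $\beta\preceq\alpha$ has the same defect.

For condition 3, write $\alpha=\alpha'+\alpha''$, where $\alpha''$ is a component without a root. By induction, only $\beta=\alpha$ and $\beta\preceq\alpha'$ contribute to (6). Independence of the blocks gives

$$u_\alpha=\mathbb E_V[\mu_{\alpha''}]\Big(\mathbb E_V[x\mu_{\alpha'}]-\sum_{\beta\preceq\alpha'}u_\beta\,\mathbb E_V[\mu_{\alpha'-\beta}\mid Z_\beta]\Big)=0 .$$

**Step 4: the size of one coefficient.** Let $\alpha$ satisfy conditions 1–3. Every root then has degree at least one, and every other vertex has degree at least two. Call a non-root vertex of degree two *ordinary*, and call all other vertices *special*. Let $\eta$ be $|\alpha|$ minus the number of non-root vertices. Then

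$$2\eta=\sum_{\text{roots}}\deg+\sum_{\text{non-roots}}(\deg-2).$$

Thus $q/2\le\eta\le D$. There are at most $2\eta$ special vertices, and their total degree is at most $6\eta$. By condition 3, the edges split into at most $3\eta$ *chains*, which are paths with ordinary interior vertices and special, possibly equal, endpoints.

Let $n_{\rm b}$ and $n_{\rm g}$ count the ordinary blocks and the ordinary groups. They alternate along each chain, so $n_{\rm g}\le n_{\rm b}+3\eta$.

Unrolling (6) gives

$$u_\alpha=\sum(-1)^h\,\mathbb E_V[x\mu_{\gamma_0}]\prod_{a=1}^h\mathbb E_V[\mu_{\gamma_a}\mid Z_{\gamma_0+\dots+\gamma_{a-1}}].\tag{7}$$

The sum is over ordered partitions of the coordinates of $\alpha$ into nonempty sets, and $\gamma_a$ consists of the edges in the $a$-th set.

By condition 2, the two edges at an ordinary block use the same coordinate, so they lie in the same part. If the two edges at an ordinary group lie in different parts, the term is zero. In a nonzero term, therefore, each chain lies in one part. There are at most $(3\eta)^{3\eta}$ such terms.

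Fix one of them. Every row of $V$ is $0$ or $\pm e_j/\sqrt L$. So $|\mu_{\gamma_a}|$ is at most $L^{-|\gamma_a|/2}$ times a factor $|\theta|$ for each ordinary group and a factor $|\Theta|$ for each special group met by $\gamma_a$.

Moreover, $\mu_{\gamma_a}=0$ unless, along each of its chains, the rows of $V$ used at the ordinary blocks are nonzero and parallel. For a chain with $n$ ordinary blocks, this has probability at most $kB^{-n}$. These events are independent across chains. They are also independent of the conditioning in (7), because an ordinary block contains only one coordinate of $\alpha$.

The term is therefore at most

$$k^{3\eta}L^{-|\alpha|/2}B^{-n_{\rm b}}\prod|\theta|\prod|\Theta|$$

in absolute value. The last product has at most $D$ factors, of total order at most $6\eta$. By (5) and Hölder's inequality, its $L^2$ norm is at most $B^{6\eta}$. Distinct groups are independent, so summing the terms gives

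$$\mathbb Eu_\alpha^2\le Q^{C\eta}L^{-|\alpha|}B^{-2n_{\rm b}}\prod_{\text{ordinary groups}}\mathbb E\theta_{itt'}^2 .\tag{8}$$

**Step 5: summation.** The *shape* of $\alpha$ records the number and types of the special vertices and the endpoints and lengths of the chains. At each end of a chain, it also records the row index $t$ or the position within the block. For given $\eta$ there are at most $Q^{C\eta}$ shapes.

Fix a shape with $n_{\rm s}\le2\eta$ non-root special vertices. Then $\alpha$ is determined by the following choices:

- the identity of each non-root special vertex, in at most $M+L\le Q^CL$ ways;
- a coordinate for each ordinary block, in at most $BL$ ways;
- a triple $(i,t,t')$ for each ordinary group, with total weight at most $d$ by (4).

Since $|\alpha|=\eta+n_{\rm s}+n_{\rm b}+n_{\rm g}$, the sum of (8) over this shape is at most

$$Q^{C\eta}L^{-\eta}B^{\,n_{\rm g}-n_{\rm b}}\Big(\frac{d}{BL}\Big)^{n_{\rm g}}\le Q^{C\eta}L^{-\eta}B^{3\eta}\Big(1+\frac1L\Big)^D .$$

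For large $C_1$ we have $L\ge D$, and the resulting series is geometric with ratio at most $1/2$. Hence

$$\mathbb Eu^2\le2\sum_{\eta\ge q/2}(Q^{C}/L)^\eta\le(Q^{C'}/L)^{q/2}.\qquad∎$$

## B. Proof of Theorem 2

We group the cells into bundles whose activation patterns span $\mathbb R^K$. A dimension count then shows that any network fitting the labels has the teacher's gradient at every labeled input. Finally, we show that this forces the same filters.

For $h\in\mathbb R^{s+1}$, let $\chi(h)=(1\{b_\sigma^Th>0\})_\sigma\in\{0,1\}^m$.

**Lemma 3.** *If $h$ is standard Gaussian, then $\chi(h)$ lies in any given affine hyperplane with probability at most $1-c/\sqrt s$.*

*Proof of Theorem 2.* Let $\zeta_n^*=(1\{w_j^{*T}\bar x_n>0\})_j\in\{0,1\}^K$ be the pattern of node $n$.

**Step 1: spanning bundles.** A *bundle* is a set of $t=\lceil K/m+C\sqrt s\log K\rceil$ cells. Call it *good* if the patterns of its labeled nodes span $\mathbb R^K$. These patterns form a $tm\times K$ matrix with independent columns. Each column consists of $t$ independent pieces distributed as $\chi(h)$.

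Let $\mathcal E\subset(\mathbb R^m)^t$ be a subspace of dimension less than $K$. Let $\mathcal E_i$ be the space of $i$-th pieces of those vectors of $\mathcal E$ whose earlier pieces vanish. Then $\sum_i\dim\mathcal E_i=\dim\mathcal E$, so at least $t-K/m$ of the $\mathcal E_i$ are proper subspaces. Given the earlier pieces, membership in $\mathcal E$ confines the $i$-th piece to a coset of $\mathcal E_i$. By Lemma 3, a column lies in $\mathcal E$ with probability at most

$$(1-c/\sqrt s)^{t-K/m}\le K^{-2}.$$

Revealing the columns one at a time shows that a bundle is good with probability at least $1-1/K$.

For large $C_2$, there are $\lceil(1+6/K)d\rceil$ disjoint bundles. The expected number of good ones is at least $(1+2/K)d$, and $K^2+1\le d/K$. By Hoeffding's inequality, at least $d+K^2+1$ bundles are good, except with probability $e^{-cd/K^2}\le e^{-c\sqrt d}$.

**Step 2: the gradients agree.** Suppose that $W$ fits the labels and has patterns $\zeta_n$. Then

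$$\bar x_n^T\Delta_n=0\quad\text{for all }n\in\Omega,\qquad\text{where }\Delta_n=W\zeta_n-W^*\zeta_n^*.\tag{9}$$

Fix two binary arrays $(\zeta_n)$ and $(\zeta_n^*)$, the second having at least $d+K^2+1$ good bundles. We show that almost surely every solution $W$ of (9) has all $\Delta_n=0$. There are finitely many arrays, so the conclusion then applies to the actual patterns.

Let $g_i$ be the first row of $G_i$, and fix all other rows. In cell $i$, each $\bar x_n$ equals $\sqrt{1-\omega}\,g_i$ plus a constant. Let $\rho(W)$ be the minimum, over good bundles, of the dimension of the span of the $\Delta_n$ in the bundle. For fixed $W$, the solutions $(g_i)_i$ of (9) form an empty set or an affine space of codimension at least $(d+K^2+1)\rho(W)$.

We next bound the dimension of the semialgebraic set $\{W:\rho(W)=\rho\}$. Let $Z$ and $Z^*$ have as columns the two sets of patterns in a minimizing bundle. The kernel $\mathcal K$ of $WZ-W^*Z^*$ has codimension $\rho$. Since $Z^*$ is onto, the space $WZ\mathcal K=W^*Z^*\mathcal K$ has dimension at least $K-\rho$, and hence so does $Z\mathcal K$. The matrix $(I-W^*W^{*T})W$ vanishes on $Z\mathcal K$, so its rank is at most $\rho$. It thus ranges over a set of dimension at most $\rho d$, while $W^{*T}W$ has $K^2$ entries. The set in question has dimension at most $K^2+\rho d$.

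For $\rho\ge1$ we have $K^2+\rho d<(d+K^2+1)\rho$. The pairs $(W,(g_i)_i)$ that satisfy (9) with $\rho(W)=\rho$ therefore form a semialgebraic set of dimension less than $Md$. Its projection to the variables $(g_i)_i$ is a null set.

For $\rho=0$, the equation $WZ=W^*Z^*$ forces $Z$ to have rank $K$ and determines $W$. This leaves finitely many candidates, none depending on the $g_i$. For each of them, a nonzero $\Delta_n$ makes (9) a null event.

**Step 3: the filters agree.** We now have $W\zeta_n=W^*\zeta_n^*$ for all $n$, and the $\zeta_n^*$ span $\mathbb R^K$. Hence $W^*=WR$ for an invertible $R$, and $\zeta_n=R\zeta_n^*$.

Every row $v$ of $R$ satisfies $v^T\zeta_n^*\in\{0,1\}$ for all $n$. It is determined by $K$ binary vectors and $K$ binary values, so it belongs to a fixed set of at most $2^{K^2+K}$ vectors.

If $v\notin\{0,e_1,\dots,e_K\}$, the quadratic $(v^T\zeta)(v^T\zeta-1)$ is not identically zero on $\{0,1\}^K$. It is then nonzero on at least a quarter of the cube, by the Schwartz–Zippel bound for multilinear polynomials. One node from each cell gives $M\ge d$ independent uniform patterns. So, except with probability $2^{K^2+K}(3/4)^d$, every row of $R$ is zero or a standard basis vector. Being invertible, $R$ is a permutation matrix. ∎

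### B.1 Proof of Lemma 3

Let the normal vector of the hyperplane have support $S\ne\emptyset$. Put $h_\theta=h\cos\theta+h'\sin\theta$, where $h'$ is an independent copy of $h$ and $0<\theta\le1$. Let $E_\sigma$ be the event that $b_\sigma^Th$ and $b_\sigma^Th_\theta$ have different signs. It has probability $\theta/\pi$. It depends only on the direction of $v_\sigma=(b_\sigma^Th,b_\sigma^Th')$, and it implies $|v_{\sigma,1}|\le|v_{\sigma,2}|\tan\theta$.

For $\sigma'\ne\sigma$, the law of $v_{\sigma'}$ given $v_\sigma$ is $\mathcal N(\Gamma_{\sigma\sigma'}v_\sigma,\tau^2I_2)$, where $\tau^2=1-\Gamma_{\sigma\sigma'}^2\ge1/(2s)$. Bounding the density of its first coordinate gives

$$\mathbb P(E_{\sigma'}\mid v_\sigma)\le C\theta(1+\|v_\sigma\|/\tau).$$

Since $\|v_\sigma\|$ is independent of $E_\sigma$, we obtain $\mathbb P(E_\sigma\cap E_{\sigma'})\le C\theta^2\sqrt s$.

Exactly one of the events $E_\sigma$, $\sigma\in S$, therefore occurs with probability at least $|S|\theta/\pi-C|S|^2\theta^2\sqrt s$. Choosing $\theta=c'/(|S|\sqrt s)$ makes this at least $2c/\sqrt s$. When exactly one occurs, $\chi(h)$ and $\chi(h_\theta)$ cannot both lie in the hyperplane. They have the same law, which proves the lemma. ∎

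## C. Proof of Theorem 3

We project the labels of each cell onto a subspace where they behave like independent samples, and then minimize the residual over a net.

Put $\bar J=\Gamma\circ\mathbb E[\chi(h)\chi(h)^T]$. This matrix is positive semidefinite with trace $m/2$. Let $P$ project onto eigenvectors for its $m/2$ smallest eigenvalues, so that $\|P\bar JP\|\le1$. For an orthonormal $W$ and one cell, define

$$f_W=\|P(\psi(W^*)+\xi-\psi(W))\|,$$

where $\psi(\cdot),\xi\in\mathbb R^m$ collect the entries of that cell.

**Lemma 4.** *If $m$ is large and $K\ge m^5$, then $\mathrm{Var}f_W\le10$, and $\mathbb Ee^{\lambda(f_W-\mathbb Ef_W)}\le e^{13\lambda^2}$ for $1\le|\lambda|\le\sqrt m$.*

*Proof of Theorem 3.* Put $\tau=s^{-9/4}$. Take a spectral-norm $\tau$-net of the orthonormal matrices, with at most $(3/\tau)^{Kd}$ points. Let $\widehat W$ minimize over the net the average of $f_W$ across the $M$ cells.

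By Lemma 4 with $\lambda=\pm\tau\sqrt m/26$, this average deviates from $\mathbb Ef_W$ by more than $\tau\sqrt m$ with probability at most $2e^{-\tau^2|\Omega|/52}$. We have $\tau^2|\Omega|\ge cKd\sqrt s$. So with probability at least $1-e^{-Kd}$, the average is within $2\tau\sqrt m$ of $(\mathbb Ef_W^2)^{1/2}$ at every net point.

By (1) and (2), $\mathbb Ef_W^2=\varsigma^2m/2+\mathcal D(W)$, where

$$\mathcal D(W)=\frac1K\sum_{p\ge1}\hat\phi_p^2\,\|T_p(W)-T_p(W^*)\|_F^2\,\mathrm{tr}(P\Gamma^{\circ p}).$$

Each trace lies in $[0,m]$. For even $p$, the identity $\|T_p(W)-T_p(W^*)\|_F^2=2K-2\sum_{j,j'}\langle w_j,w_{j'}^*\rangle^p$ gives

$$\|T_2(W)-T_2(W^*)\|_F^2\le\|T_p(W)-T_p(W^*)\|_F^2\le pK\|W-W^*\|^2.\tag{10}$$

The upper bound also holds for $p=1$. Thus the net point nearest to $W^*$ has $\mathcal D\le\tau^2m$. Comparing it with $\widehat W$ gives

$$\big(\varsigma^2m/2+\mathcal D(\widehat W)\big)^{1/2}\le(\varsigma^2m/2)^{1/2}+5\tau\sqrt m,$$

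so $\mathcal D(\widehat W)\le C\tau m$.

For $p\ge p_0:=2s\log(4s)$, the off-diagonal row sums of $\Gamma^{\circ p}$ are at most $(1+e^{-p/(2s)})^s-1\le1/2$. Hence $\Gamma^{\circ p}\succeq I/2$ and $\mathrm{tr}(P\Gamma^{\circ p})\ge m/4$. Summing over even $p\ge p_0$ and using (10),

$$\mathcal D(\widehat W)\ge c\,m\,p_0^{-3/2}\,\|T_2(\widehat W)-T_2(W^*)\|_F^2/K.$$

The squared error is therefore at most $CK\tau p_0^{3/2}$, which is below $K/\sqrt{\log\delta}$ for large $\delta$. ∎

### C.1 Proof of Lemma 4

The Gram matrix of the gradients of the $\psi_\sigma(W)$ with respect to $G_i$ is

$$J_W=\Gamma\circ\frac1K\sum_j\chi(G_iw_j)\chi(G_iw_j)^T .$$

The summands are independent because $W$ is orthonormal, and $\mathbb EJ_W=\bar J$. Hoeffding's inequality, applied to each entry, gives $\|J_W-\bar J\|\le1$ except with probability $2m^2e^{-2K/m^2}$. We always have $\|J_W\|\le m$.

View $f_W$ as a Lipschitz function of $G_i$ and the standardized noise. Almost everywhere,

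$$\|\nabla f_W\|^2\le1+2\|PJ_WP\|+2\|PJ_{W^*}P\|.$$

This is always at most $5m$, and it exceeds $9$ with probability at most $4m^2e^{-2m^3}$. The Gaussian Poincaré inequality gives the variance bound.

For a Lipschitz function $f$ of a standard Gaussian vector, Pisier (1986) proves $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\mathbb Ee^{\pi^2\lambda^2\|\nabla f\|^2/8}$. Here the right side is at most $e^{12\lambda^2}+4m^2e^{7m^2-2m^3}\le e^{13\lambda^2}$. ∎

## D. Proof of Theorem 4

Both parts use the following lemma with different weight matrices.

**Lemma 5.** *Let $G$ be a standard Gaussian matrix with $d$ columns, let $H=GW^*$, and let $Y$ be a symmetric matrix determined by $H$. Put $Z=H^TYH-\mathrm{tr}(Y)I_K$. Let $\widehat P$ project onto the top $K$ eigenvectors of $G^TYG$. For every $\mu>0$,*

$$\mathbb E\|\widehat P-W^*W^{*T}\|_F^2\le\frac C{\mu^2}\,\mathbb E\big[Kd\|Y\|_F^2+Kd^2\|Y\|^2+d\|YH\|_F^2+\|Z-\mu I\|_F^2\big].$$

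*Proof of Theorem 4.* Put $\lambda=n_0/|\Omega|$. We may assume $\lambda\le1$, since the squared error is at most $2K$. Let $\bar\psi_n=\psi_n(W^*)-\sqrt{K/(2\pi)}$. It is a centered 1-Lipschitz function of a standard Gaussian vector, so $\mathbb E\max_n\bar\psi_n^2\le C\log|\Omega|$.

(a) Let $\bar A$ have rows $\bar a_n^T$, $n\in\Omega$. Since $\|A\|\le1$ and $\|a_n\|^2\ge1/(1+\delta)$, we have $\|\bar A\|^2\le1+\delta$. Take $G=X$ and $Y=\bar A^T\mathrm{diag}(\bar\psi)\bar A$.

With $h_n=W^{*T}\bar x_n$, we have $Z=\sum_n\bar\psi_n(h_nh_n^T-I)$. Its mean is $\mu I$ with $\mu=|\Omega|/\sqrt{2\pi K}$. Each summand depends on at most $1+\delta^2$ summands, so

$$\mathbb E\|Z-\mu I\|_F^2\le C(1+\delta)^2K^2|\Omega|.$$

Schur's inequality gives $\|(\bar A\bar A^T)^{\circ2}\|\le1+\delta$. Therefore

$$\|Y\|_F^2\le(1+\delta)\sum_n\bar\psi_n^2,\qquad \|YH\|_F^2\le(1+\delta)\sum_n\bar\psi_n^2\|h_n\|^2,\qquad\|Y\|\le(1+\delta)\max_n|\bar\psi_n|.$$

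Using $(1+\delta)K\le d$, Lemma 5 bounds the error by $CK(\lambda+\lambda^2K^{-1}\log|\Omega|)$.

(b) Let $G$ stack the matrices $G_i$ of Lemma 1, with rows indexed by $0,\dots,s$. Let $Y$ be block diagonal, with

$$(Y_i)_{tt'}=\frac sm\sum_\sigma\sigma_t\sigma_{t'}\bar\psi_{i,\sigma}\quad\text{for distinct }t,t'\in[s],$$

and zero entries otherwise. Parseval's identity on the cube gives $\|Y_i\|_F^2\le2s^2m^{-1}\sum_\sigma\bar\psi_{i,\sigma}^2$. Hence $\mathbb E\|Y\|_F^2\le CMs^2$ and $\mathbb E\|Y\|^2\le Cs^2\log|\Omega|$.

Write $Y_i=K^{-1/2}\sum_j\Phi(h_j)$, where the $h_j=G_iw_j^*$ are independent and $\mathbb E\Phi(h_j)=0$. Gaussian integration by parts gives $\mathbb E[h^T\Phi(h)h]=s(s-1)\omega/\sqrt{2\pi}$. Thus $\mathbb EZ=\mu I$ with $\mu\asymp Ms^2/\sqrt K$.

Separating the summand $\Phi(h_1)$ from the others shows that $\mathbb E\|Y_ih_1\|^2\le C(s^2+s^3/K)\le Cs^2$. Hence $\mathbb E\|YH\|_F^2\le CKMs^2$. Independence of the cells gives

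$$\mathbb E\|Z-\mu I\|_F^2\le M\,\mathbb E\big[\|Y_1\|_F^2\|G_1W^*\|_F^4\big]\le CMs^4K^2.$$

Since $\lambda\asymp Kd/(Ms^2)$ and $s^2K\le d$, Lemma 5 bounds the error by $CK(\lambda+\lambda^2s^2K^{-1}\log|\Omega|)$.

In both parts, $\log|\Omega|\le C\log d+\log(1/\lambda)$. Also $s\le C\log d$ and $K\ge\log^3d$. Both bounds are therefore at most $CK\lambda$. ∎

### D.1 Proof of Lemma 5

Complete $W^*$ to an orthogonal matrix $[W^*,W_\perp]$. Then $G'=GW_\perp$ is standard Gaussian and independent of $H$. In this basis,

$$G^TYG-\mathrm{tr}(Y)I_d=\begin{pmatrix}Z&H^TYG'\\ G'^TYH&G'^TYG'-\mathrm{tr}(Y)I\end{pmatrix}.$$

Write this matrix as $\mu P^*+E_1+E_2$, where $P^*=W^*W^{*T}$ and $E_1$ is the lower right block. Bernstein's inequality for weighted chi-square sums, applied on a $1/4$-net of the sphere, gives

$$\mathbb E[\|E_1\|^2\mid H]\le C(d\|Y\|_F^2+d^2\|Y\|^2).$$

A direct computation gives $\mathbb E[\|E_2\|_F^2\mid H]\le\|Z-\mu I\|_F^2+2d\|YH\|_F^2$.

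The optimality of $\widehat P$ implies

$$\tfrac\mu2\|\widehat P-P^*\|_F^2\le\langle E_1+E_2,\widehat P-P^*\rangle\le\big(\sqrt{2K}\|E_1\|+\|E_2\|_F\big)\|\widehat P-P^*\|_F .$$

Dividing, squaring and taking expectations proves the lemma. ∎

## E. Proof of Lemma 1

Each auxiliary node has $m/2$ clique neighbors. The number of auxiliary nodes is even and exceeds $\delta-m/2$, so the required circulant exists. The graph is then connected and $\delta$-regular. The bounds on $\delta$ follow from $m\le sm'<2m$. The closed neighborhood of a clique node stays inside its cell, so different cliques have orthogonal rows of $A$.

Within one cell, let $x_{\rm cl}$ and $x_{t,\pm}$ be the sums of the features over the clique and over $S_{t,\pm}$. Then

$$\sqrt{1+\delta}\;\bar x_\sigma=\Big(x_{\rm cl}+\sum_t\frac{x_{t,+}+x_{t,-}}2\Big)+\sum_t\sigma_t\,\frac{x_{t,+}-x_{t,-}}2 .$$

The $s+1$ Gaussian vectors on the right are independent. The first has coordinate variance $m+sm'/2$, and each of the others has coordinate variance $m'/2$. Normalizing them gives the rows of $G_i$, with $\omega=sm'/(2m+2sm')\in[1/4,1/3]$. The vectors $b_\sigma$ span $\mathbb R^{s+1}$, so $r_i=s+1$. ∎
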